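# Independence, calibration and factorization for lexicographic probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a lexicographic probability on a finite product space, without null states, is equivalent to a product of nonstandard probability measures. We show that this happens exactly when its preference has a complete extension to two auxiliary variables, each able to match any gamble with an equally valuable one, such that all variables are independent in the sense based on conditioning. One auxiliary variable is not enough: together with an exchangeable repetition of the experiment, it characterizes products of *complex* nonstandard measures, a strictly larger class. The same principle characterizes strong independence for closed convex credal sets and Kohlberg–Reny independence for full conditional probabilities. Finally, deciding factorization is $\exists\mathbb R$-complete for rational inputs, while factorization over the field $\mathbb R(\epsilon)$ is strictly more demanding and, for inputs in $\mathbb Q(\pi)$, undecidable.

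*Keywords:* Lexicographic probabilities; Nonstandard probabilities; Strong independence; Graphoid properties; Computational complexity

## 1. Introduction

This paper is about the gap between two ways of defining independence. One asks that observing a variable leave preferences about another unchanged. The other asks that probabilities multiply. They agree for a positive probability measure, but not for credal sets, full conditional probabilities or lexicographic probabilities.

For lexicographic probabilities the gap was found by Blume, Brandenburger and Dekel [3]. Their independence axiom on preferences is weaker than the existence of an equivalent product of nonstandard measures, and it is the stronger condition that they use to characterize perfect equilibria [4]. Products have since been studied by Hammond [14,15], Govindan and Klumpp [12] and Halpern [13], but we know of no characterization of the stronger condition in terms of preferences alone. Cozman [6] develops the conditioning approach, under the name lex-independence, and shows that it fails Contraction. He leaves open how nonstandard factorization is to be interpreted and manipulated.

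We answer both questions for finite spaces without null states. Factorization is exactly lex-independence that survives the addition of two auxiliary variables against which gambles can be measured. No field is assumed: the multiplication of infinitesimal probabilities is constructed from the preference. As for manipulation, the factorization of a lexicographic probability on two variables can encode any system of polynomial equations.

The idea of testing independence by extension to a larger space comes from Swinkels [25] and Kohlberg and Reny [20], who treated full conditional probabilities. These record only leading terms of probabilities, so that factorization is a linear problem in their logarithms. A lexicographic probability records the sign of every linear combination of probabilities, and both the methods and the answers change.

Section 2 fixes terminology. Section 3 proves the representation theorems and examines graphoid properties. Section 4 contains the encoding of equations, from which we obtain separating examples and complexity results. Section 5 concludes.

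## 2. Basics: preferences, lexicographic probabilities and nonstandard measures

Throughout, $\mathbf X=(X_1,\dots,X_n)$ is a list of variables with finitely many values. Auxiliary variables, denoted by $U$, may have infinitely many values and come with an algebra of events. The possibility space is always the Cartesian product of the sets of values. *Events* are finite unions of rectangles, and *gambles* are real linear combinations of indicators $\mathbb I_B$ of events.

A *preference* is a relation $\succeq$ on gambles such that:

- $f\succeq g$ if and only if $f-g\succeq0$;
- $\{f:f\succeq0\}$ is a convex cone containing $0$;
- $\mathbb I_B\succ0$ for every nonempty event $B$ (there are no null states).

Here $\succ$ and $\sim$ denote strict preference and indifference. The preference is *complete* if any two gambles are comparable.

A *lexicographic probability* on a finite set is a list of probability measures $\mathbb P_0,\dots,\mathbb P_K$, its *layers*, whose supports cover the set. It ranks gambles by comparing their vectors of expectations $(\mathbb E_0[f],\dots,\mathbb E_K[f])$ lexicographically. These rankings are exactly the complete preferences on a finite set [3], and we identify the two notions. Deleting a layer that is a linear combination of earlier ones does not change the preference. Sets of lexicographic probabilities and sets of desirable gambles yield preferences that may be incomplete.

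Let $X,Y,Z$ be disjoint lists of variables, with $Z$ finite-valued or empty. Say that $Y$ is *lex-irrelevant* to $X$ given $Z$ if

$$f\,\mathbb I_B\,\mathbb I_z\succeq0\iff f\,\mathbb I_z\succeq0$$

for every gamble $f$ on $X$, nonempty event $B$ on $Y$, and value $z$. *Lex-independence* is lex-irrelevance in both directions. This is the concept of [6]; the additional event on $X$ that appears there can be absorbed into $f$. Several variables are lex-independent if any two disjoint sublists are.

As every gamble is a linear combination of indicators, lex-independence of $X$ and $Y$ yields a *substitution rule*:

$$f(X)\sim f'(X)\ \Longrightarrow\ f(X)g(Y)\sim f'(X)g(Y)\quad\text{for every gamble }g.\tag{1}$$

All ordered fields $F$ are assumed to contain $\mathbb R$. An element is *infinitesimal* if its absolute value is below every positive real. An element of $F[i]$, where $i^2=-1$, is infinitesimal if its real and imaginary parts are. Hammond [14] proposed working in the field $\mathbb R(\epsilon)$ of rational functions of one positive infinitesimal. We use Tarski's *transfer principle*: a first-order statement about ordered fields, with real parameters, has the same truth value in all real closed fields containing $\mathbb R$ [2].

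To treat real and complex measures together, let $G$ stand for either of the sets

$$F_+=\{a\in F:a>0\},\qquad \widetilde F_+=\{a+ib\in F[i]: a>0,\ b/a\text{ is infinitesimal}\}.$$

Both are closed under sums, products and quotients. For a function $Q$ from a finite set to $G$, write $Q(f)=\sum_x f(x)Q(x)$. Say that $Q$ *represents* a lexicographic probability if $f\succ0$ implies $Q(f)\in G$ and $f\sim0$ implies $Q(f)=0$. Multiplying $Q$ by an element of $G$ does not affect this property.

**Lemma 1.** *Suppose the layers are linearly independent. Then $Q$ represents the lexicographic probability if and only if $Q=\sum_k t_k\mathbb P_k$, with every $t_k\in G$ and every $t_{k+1}/t_k$ infinitesimal.*

**Proof.** Choose gambles $f_k$ with $\mathbb E_j[f_k]=1$ for $j=k$ and $0$ otherwise. Then

$$f\sim\sum_k\mathbb E_k[f]f_k,\qquad f_k\succ0,\qquad f_k\succ cf_{k+1}\ \text{ for all real }c.\tag{2}$$

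If $Q$ is a representation, take $t_k=Q(f_k)$. The first two relations give the expansion of $Q$ and $t_k\in G$. The third gives $t_k/t_{k+1}-c\in G$ for all real $c$, so $t_{k+1}/t_k$ is infinitesimal. Conversely, if $\mathbb E_k[f]$ is the first nonzero expectation of $f$, then $Q(f)=\mathbb E_k[f]\,t_k(1+\eta)$ with $\eta$ infinitesimal. □

A lexicographic probability on $\mathbf X$ *factorizes in $G$* if it is represented by $Q(x)=\prod_jp_j(x_j)$, where each $p_j$ has values in $G$ that add to one. For $G=F_+$ we say that it *factorizes over $F$*. Factorization over some ordered field is the condition of Blume, Brandenburger and Dekel. For $G=\widetilde F_+$ we speak of a *complex factorization*.

The following small example illustrates the known fact that lex-independence does not imply factorization.

**Table 1.** Layers employed in Example 1.

| | $x_0y_0$ | $x_0y_1$ | $x_1y_0$ | $x_1y_1$ |
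|---|---|---|---|---|
| $\mathbb P_0$ | 1/4 | 1/4 | 1/4 | 1/4 |
| $\mathbb P_1$ | 1/2 | 1/2 | 0 | 0 |
| $\mathbb P_2$ | 1/2 | 0 | 1/2 | 0 |
| $\mathbb P_3$ | 0 | 1/2 | 1/2 | 0 |

**Example 1.** Let $f(x_0)=g(y_0)=1$ and $f(x_1)=g(y_1)=-1$. Under Table 1, the gamble $a+bf+cg+dfg$ has the sign of the first nonzero entry of $(a,b,c,-d)$. Multiplying $a+bf$ by $1\pm g$, or $a+cg$ by $1\pm f$, preserves this sign. So $X$ and $Y$ are lex-independent. However, $f\succ0$, $g\succ0$ and $fg\prec0$, which no product can reproduce. □

## 3. Calibration

Subjective probabilities are commonly measured by comparison with bets on an external device [1]. Hammond [15] does this with lotteries whose probabilities are given in $\mathbb R(\epsilon)$. Our devices come with no numbers attached.

### 3.1. Calibrators and extensions

Say that $U$ is a *calibrator* if for every gamble $f$ with $0\prec f\prec1$ there is an event $B$ on $U$ with $f\sim\mathbb I_B$. Here $f$ may depend on all variables, including auxiliary ones. By rescaling, every $f\succ0$ is indifferent to some $\lambda\mathbb I_B$, with $\lambda>0$ and $B$ a nonempty event on $U$. By adding constants, every gamble is indifferent to a gamble on $U$.

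An *$m$-extension* of a preference on $\mathbf X$ is a preference on $(X_1,\dots,X_n,U_1,\dots,U_m)$ such that:

- it agrees with the given preference on gambles on $\mathbf X$;
- the $n+m$ variables are lex-independent;
- each $U_j$ is a calibrator.

Fix such an extension, with $m\ge1$. Let $V$ be the ordered vector space of indifference classes $[f]$, and write $\mathbf 1=[1]$. For a gamble $f$ on $\mathbf X$ define

$$T_f:V\to V,\qquad T_f[u]=[fu]\quad\text{for gambles }u\text{ on }(U_1,\dots,U_m).$$

Every class contains such a $u$, and by (1) its choice is immaterial.

**Lemma 2.** *The operators $T_f$ are linear and depend linearly on $f$. Moreover:*

1. *$T_f\mathbf 1=[f]$, and $T_1$ is the identity;*
2. *$T_f=0$ if $f\sim0$, and $T_f$ maps positive classes to positive classes if $f\succ0$;*
3. *$T_{fg}=T_fT_g$ if $f$ and $g$ depend on disjoint sublists of $\mathbf X$.*

**Proof.** Linearity and the first item are immediate. If $f\sim0$, then $fu\sim0$ by (1). A positive class has the form $\lambda[\mathbb I_B]$ with $B$ on $U_1$, and $f\succ0$ implies $f\mathbb I_B\succ0$ by lex-independence. For the last item, choose $\tilde u(U_1)\sim gu$. Neither side depends on the variables of $f$, so $f\tilde u\sim fgu$ by (1). □

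In particular, Example 1 has no 1-extension.

### 3.2. Two calibrators

To cover incomplete preferences we allow partially ordered values. An *ordered algebra* is a commutative, associative real algebra $A$ with unit and a partial vector order such that $1>0$ and

$$a>0\ \Longrightarrow\ (ab\ge0\iff b\ge0).\tag{3}$$

Products of positive elements are then positive, and positive elements are not zero divisors. A totally ordered algebra therefore embeds in its ordered field of fractions. Another example is $\mathbb R(\epsilon)^\Theta$, for a nonempty set $\Theta$, where an element is positive when all its coordinates are.

A preference *factorizes over $A$* if there are positive elements $p_j(x_j)\in A$, adding to one for each $j$, such that

$$f\succeq0\iff\sum_xf(x)\prod_jp_j(x_j)\ge0.$$

For ordered fields this agrees with the earlier definition. Our main result is:

**Theorem 1.** *Let $m\ge2$. A preference on $\mathbf X$ has an $m$-extension if and only if it factorizes over an ordered algebra. It has a complete $m$-extension if and only if it factorizes over an ordered field.*

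**Proof.** Take an $m$-extension. For $b,c\in V$ choose gambles $u(U_1)$ in $b$ and $u'(U_2)$ in $c$, and put

$$b*c=[uu'].$$

By (1) this is well defined. It is bilinear, and $\mathbf 1$ is a unit on both sides.

Let $f$ be a gamble on $\mathbf X$. In the product $fuu'$, rule (1) allows us to replace $fu$ by an indifferent gamble on $U_1$. It also allows us to replace $fu'$ by an indifferent gamble on $U_2$. Hence

$$r(b*c)=(rb)*c=b*(rc)\tag{4}$$

holds for $r=T_f$. These identities pass to linear combinations and compositions, so they hold throughout the algebra $R$ of operators generated by the $T_f$.

Taking $c=\mathbf 1$ in (4) gives $rb=b*(r\mathbf 1)$. Thus $r$ is determined by $r\mathbf 1$. For $r,r'\in R$, (4) also gives

$$rr'\mathbf 1=r(\mathbf 1*r'\mathbf 1)=(r\mathbf 1)*(r'\mathbf 1)=r'(r\mathbf 1*\mathbf 1)=r'r\mathbf 1.$$

So $R$ is commutative.

Order $R$ by declaring $r\ge0$ when $r\mathbf 1\ge0$. If $r>0$, then $r\mathbf 1=\lambda[\mathbb I_B]$ with $\lambda>0$ and $B$ a nonempty event on $U_2$. For $b=[u(U_1)]$ we have $rb=\lambda[u\mathbb I_B]$, so lex-independence yields

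$$rb\ge0\iff b\ge0\qquad(r>0,\ b\in V).\tag{5}$$

Taking $b=r'\mathbf 1$ proves (3), so $R$ is an ordered algebra.

Put $p_j(x_j)=T_{\mathbb I_{x_j}}$. By Lemma 2, these elements are positive and add to one for each $j$, and $T_f=\sum_xf(x)\prod_jp_j(x_j)$. Since $T_f\ge0$ exactly when $f\succeq0$, the preference factorizes over $R$. If the extension is complete, $R$ is totally ordered and we pass to its field of fractions.

Conversely, suppose the preference factorizes over $A$. Let each $U_j$ be a family of coins, one for every $a\in A$ with $0<a<1$. Its events are those that depend on finitely many coins. Give the two sides of coin $a$ the weights $a$ and $1-a$. Multiplying the weights of the coins and of the $X_j$ defines an $A$-valued expectation $\mathbb E$ on gambles, positive on indicators of nonempty events. Declare $f\succeq0$ when $\mathbb E[f]\ge0$.

If $f$ and $B$ concern disjoint lists of variables, then $\mathbb E[f\mathbb I_B]=\mathbb E[f]\,\mathbb E[\mathbb I_B]$, so (3) gives lex-independence. If $0\prec f\prec1$, then $f$ is indifferent to a bet on the coin of $U_j$ indexed by $\mathbb E[f]$. Thus we have an $m$-extension, and it is complete when $A$ is totally ordered. □

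The commutativity argument is of the kind introduced by Eckmann and Hilton [10]. The role of the extra variables recalls Debreu's theorem [8], in which separability yields an additive utility once there are at least three factors.

### 3.3. Credal sets and full conditional probabilities

Theorem 1 also accounts for two other concepts based on factorization. We need a classical fact [18]. Let $A$ be a commutative real algebra with unit, and $C$ a convex cone in $A$ that is closed under products and contains $1$ but not $-1$. A *state* is a linear functional that is nonnegative on $C$ and takes the value one at $1$.

**Lemma 3.** *Suppose that for each $a\in A$ there is a real $M>0$ with $M\pm a\in C$. Then states on subspaces containing $1$ extend to $A$, the states on $A$ form a nonempty compact convex set, and extreme states are multiplicative.*

**Proof.** The first two claims follow from the Hahn–Banach and Tychonoff theorems. Let $\varphi$ be extreme, and suppose $a,1-a\in C$. The functionals $\varphi(a\,\cdot)$ and $\varphi((1-a)\,\cdot)$ are nonnegative multiples of states and add to $\varphi$. Hence $\varphi(a\,\cdot)=\varphi(a)\varphi$. Such elements $a$ span $A$. □

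The *credal set of a preference* consists of the probability measures that give nonnegative expectation to every $f\succeq0$. A credal set satisfies *strong independence* if it is the convex hull of a set of product measures.

A lexicographic probability *induces* a full conditional probability: condition on $B$ the first layer that gives $B$ positive probability. A full conditional probability satisfies *kr-independence* if it is the limit of the conditional probabilities of positive product measures [20].

**Theorem 2.**

1. *A nonempty closed convex credal set on $\mathbf X$ satisfies strong independence if and only if it is the credal set of a preference with a 2-extension.*
2. *A full conditional probability on $\mathbf X$ satisfies kr-independence if and only if it is induced by a lexicographic probability with a complete 2-extension.*

**Proof.** *Credal sets:* Suppose the preference is given by a product $Q$ over $A$. We may assume that the $p_j(x_j)$ generate $A$. All monomials in them lie between $0$ and $1$, so Lemma 3 applies. The credal set is the set of states on the subspace of all $Q(f)$, and hence a continuous affine image of the states on $A$. Each of its extreme points comes from an extreme state and is therefore a product.

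Conversely, let $\mathbb K$ be closed and equal to the convex hull of a set $\Theta$ of products. Mix each marginal of each member of $\Theta$ with the uniform distribution, giving the latter weight $\epsilon$. This defines a preference that factorizes over $\mathbb R(\epsilon)^\Theta$. Its credal set contains $\Theta$, as is seen by setting $\epsilon=0$. Every gamble with positive expectation throughout $\mathbb K$ is preferred to zero, so by separation the credal set equals $\mathbb K$.

*Full conditional probabilities:* By Lemma 1, the conditional probabilities of a representing measure are infinitely close to the induced ones. If that measure is a product, transfer gives positive real products whose conditional probabilities are within any real $\delta>0$ of the induced ones. Conversely, if such products exist for every $\delta$, transfer gives one for $\delta=\epsilon$ over the real closure of $\mathbb R(\epsilon)$. Its preference induces the given full conditional probability. Theorem 1 completes both parts. □

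Earlier justifications by other extension properties were given by De Bock and de Cooman [7] for credal sets, and in [20,25] for full conditional probabilities.

### 3.4. Graphoid properties in the presence of calibrators

Now make no independence assumption within $\mathbf X$: regard the whole list as a single variable and take a 2-extension.

Every preference has such an extension. Indeed, modulo indifference its cone is pointed, so it is the intersection of the family $\Theta$ of total vector orders containing it. Lemma 1 represents each of these over $\mathbb R(\epsilon)$, and Theorem 1 applies to $\mathbb R(\epsilon)^\Theta$.

For disjoint sublists $X,Y,Z$ of $\mathbf X$, write $(X\perp\!\!\!\perp Y\mid Z)$ when $Y$ is lex-irrelevant to $(X,U_1)$ given $Z$. That is, observing $Y$ changes no preference among gambles on $X$ and the calibrator.

**Theorem 3.** *In every such 2-extension, complete or not, the relation $\perp\!\!\!\perp$ satisfies Symmetry, Decomposition, Weak Union, Contraction and Intersection.*

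**Proof.** Take $R$ from the proof of Theorem 1, and put $P(H)=T_{\mathbb I_H}$ for events $H$ on $\mathbf X$. We claim that $(X\perp\!\!\!\perp Y\mid Z)$ is equivalent to

$$P(x,y,z)P(z)=P(x,z)P(y,z)\quad\text{for all }x,y,z.\tag{6}$$

Assume the irrelevance. Choose gambles $u\sim\mathbb I_z$ and $u'\sim\mathbb I_{x,z}$ on $U_1$, and let $h=\mathbb I_xu-u'$. For each event $H$ on $\mathbf X$,

$$[h\mathbb I_H]=\big(P(x,H)P(z)-P(H)P(x,z)\big)\mathbf 1.$$

This vanishes for $H=\{z\}$. By irrelevance it vanishes for $H=\{y,z\}$, which is (6).

Conversely, write a gamble on $(X,U_1)$ as $h=\sum_x\mathbb I_xu_x(U_1)$. For a nonempty event $B$ on $Y$, (6) gives

$$P(z)[h\mathbb I_B\mathbb I_z]=P(B,z)[h\mathbb I_z].$$

Irrelevance follows from (5).

Positive elements of $R$ are not zero divisors, so we may adjoin their inverses and form conditional probabilities. Expression (6) is symmetric in $X$ and $Y$, and says that $P(x|y,z)$ does not depend on $y$. Decomposition, Weak Union and Contraction follow by summation and substitution, exactly as for real probabilities. For Intersection, if $P(x|w,y,z)$ depends neither on $w$ nor on $y$, it is constant in the pair $(w,y)$. □

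The relation depends on the chosen extension. Within a fixed extension, Symmetry no longer has to be imposed, and the failure of Contraction exhibited in [6] cannot occur.

### 3.5. One calibrator and complex factorization

Kohlberg and Reny [20] derive products from exchangeable repetitions. One might therefore try to replace the second calibrator by a repetition of the experiment.

Say that a 1-extension is *repeatable* if it extends to a preference on $(\mathbf X,\mathbf X',U)$ such that:

- $\mathbf X'$ has the same values as $\mathbf X$ and is lex-independent of $(\mathbf X,U)$;
- every gamble is indifferent to the one obtained by exchanging $\mathbf X$ and $\mathbf X'$.

**Theorem 4.** *A lexicographic probability on $\mathbf X$ has a complete, repeatable 1-extension if and only if it has a complex factorization.*

We use two facts about valued fields. By Chevalley's extension theorem, a homomorphism from a subring of a field $L$ into $\mathbb C$ extends to a place $L\to\mathbb C\cup\{\infty\}$. By Kaplansky's theorem [19], a valued field of residue characteristic zero has a unique maximal immediate extension. The algebraic step below is a version of results on ideals without positive polynomials [11,24].

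**Proof.** *From a factorization to an extension.* Let $Q$ be a representing product in $G=\widetilde F_+$. Every nonzero element of $F[i]$ can be written as $\gamma c$, with $\gamma\in G$ and $c\in\mathbb C$ unique up to a positive real factor. Call it positive if $(\operatorname{Re}c,\operatorname{Im}c)$ is lexicographically positive.

Positive elements are closed under addition. To see this for $\gamma c+\gamma'c'$, we may assume that $\gamma'/\gamma$ is infinitely close to a real $a\ge0$. The sum is then $\gamma(1+\eta)(c+ac')$ with $\eta$ infinitesimal. We have obtained a total order on the real vector space $F[i]$, preserved by multiplication by $G$.

Let $U$ range over the interval $[0,1)$ of this ordered space. Its events are finite unions of intervals $[a,b)$, each with measure $b-a$. Rank gambles on $(\mathbf X,\mathbf X',U)$ by expectation under the product of $Q$, $Q$ and this measure. The resulting preference is complete and has the exchange property, and $U$ is a calibrator.

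In each required independence, one of the two lists is contained in $\mathbf X$ or equals $\mathbf X'$. Gambles on that list have expectations in $G\cup(-G)\cup\{0\}$. Hence, in either direction, $\mathbb E[f]\,\mathbb E[\mathbb I_B]$ has the sign of $\mathbb E[f]$.

*From an extension to a factorization.* By exchange, $\mathbf X$ is lex-independent of $(\mathbf X',U)$. If $\tilde u(U)\sim g(\mathbf X)u(U)$, then also $\tilde u\sim g(\mathbf X')u$, and (1) gives

$$f(\mathbf X)\tilde u\sim f(\mathbf X)g(\mathbf X')u.$$

Up to indifference, the right side is symmetric in $f$ and $g$. So $T_fT_g=T_gT_f$, and the algebra $R$ generated by these operators is commutative.

Let $S$ consist of the elements of $R$ that map positive classes to positive classes. It contains the positive reals, is closed under sums and products, and excludes $0$. With $f_k$ as in (2), put $t_k=T_{f_k}$. By Lemma 2,

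$$T_f=\sum_k\mathbb E_k[f]\,t_k,\qquad t_k\in S,\qquad t_k-ct_{k+1}\in S\ \text{ for all real }c.\tag{7}$$

In the ring of fractions $R'=S^{-1}R$, the quotients of elements of $S$ form a multiplicative group $H$ that is closed under sums and excludes $0$. Let $O$ be the set of $a\in R'$ with $M\pm a\in H$ for some real $M>0$. It is a subalgebra, because

$$2(MM'\pm ab)=(M+a)(M'\pm b)+(M-a)(M'\mp b).$$

Lemma 3, applied to the cone $(H\cap O)\cup\{0\}$, provides a homomorphism $\varphi:O\to\mathbb R$ that is nonnegative on that cone.

Choose a prime ideal $\mathfrak p$ of $R'$ disjoint from the multiplicative set $O\setminus\ker\varphi$. Let $L$ be an algebraic closure of the field of fractions of $R'/\mathfrak p$. Then $\varphi$ passes to the image of $O$ in $L$ and extends to a place $\psi:L\to\mathbb C\cup\{\infty\}$. We keep the same names for elements and their images in $L$.

For $h\in H$, the elements $1/(1+h)$ and $h/(1+h)$ lie in $H\cap O$ and add to one. Hence $\psi(1/(1+h))\in[0,1]$, and so

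$$\psi(h)\in[0,\infty]\qquad(h\in H).\tag{8}$$

Applying this to $t_k/t_{k+1}-c$ for all real $c$ gives $\psi(t_{k+1}/t_k)=0$.

Let $v:L^\times\to\Gamma$ be the valuation of $\psi$. The group generated by the $v(t_k)$ is free abelian, so on it $v$ has a homomorphic section with values in $H$. The kernel of $v$ is divisible, so this extends to a section $\tau:\Gamma\to L^\times$.

Identify the algebraic closure of $\mathbb R$ in $L$ with $\mathbb C$ through $\psi$. Then $L$ is an immediate extension of $\mathbb C(\tau(\Gamma))$. By Kaplansky's theorem, it embeds over this subfield in the field of Hahn series $\mathbb C((\Gamma))=F[i]$, where $F=\mathbb R((\Gamma))$.

The leading coefficient of $t_k$ is $\psi\big(t_k/\tau(v(t_k))\big)$, a positive real by (8). Thus $t_k\in\widetilde F_+$, and $t_{k+1}/t_k$ is infinitesimal. By (7) and Lemma 1, the images of the operators $T_{\mathbb I_x}$ represent the lexicographic probability. By Lemma 2 they form a product. □

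Example 2 below shows that the complex numbers cannot be avoided.

## 4. Deciding factorization

A lexicographic probability reveals the leading term of every ratio between expectations, so it seems to leave no real unknowns to solve for. We show that it can nevertheless conceal arbitrary equations, in the spirit of Mnëv's universality theorem [22].

### 4.1. Encoding polynomial equations

A *system* is a finite list of constraints on unknowns, each of one of the forms

$$z=c,\qquad zz'=z'',\qquad z+z'=z'',\qquad z\text{ is infinitesimal},$$

where $c$ is a positive real constant. By naming intermediate results, systems express equations between nonzero polynomials with nonnegative coefficients.

**Theorem 5.** *From a system one can construct a lexicographic probability on two lex-independent variables $X$ and $Y$ with the following property. For every ordered field $F\ne\mathbb R$ and either $G=F_+$ or $G=\widetilde F_+$, it factorizes in $G$ if and only if the system has a solution in $G$. Its entries lie in the field generated by the constants. For rational constants the construction takes polynomial time.*

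**Proof.** As $F\ne\mathbb R$, any finite subset of $F[i]$ becomes infinitesimal after multiplication by a suitable $\rho\in F_+$. We use this repeatedly.

*Step 1: blocks.* A *block* is a finite set of Laurent monomials in the unknowns, together with a lexicographic probability on that set. An assignment in $G$ *satisfies* the block if the values of the monomials represent it. Lemma 1 gives the meanings in Table 2.

**Table 2.** Blocks employed in the proof of Theorem 5.

| Monomials | Layers | Meaning |
|---|---|---|
| $(M,M')$ | $(1,c)/(1+c)$ | $M'=cM$ |
| $(1,M)$ | $(1,0)$; $(0,1)$ | $M$ is infinitesimal |
| $(1,M,M')$ | $(\frac12,0,\frac12)$; $(0,\frac12,\frac12)$ | $M'=1+M$ and $M$ is infinitesimal |

The first two rows express all constraints except sums. For $z+z'=z''$, introduce new unknowns $d,e,e'$ and three blocks of the third kind:

$$e=1+dz,\qquad e'=1+dz'/e,\qquad ee'=1+dz''.$$

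They imply $z+z'=z''$. Conversely, when that equation holds, they can be satisfied by taking $d$ sufficiently small. Note that no block mentions the ratio $z/z'$.

*Step 2: normalization.* Write each unknown as a quotient of two new unknowns. We denote these new unknowns generically by $s$. Multiply each block by a monomial so that its members have nonnegative exponents and positive degree. Then adjoin the monomial $1$, with the point mass at $1$ as a new first layer. Call the results the *main blocks*.

Add two kinds of auxiliary blocks, whose layers are point masses in the order displayed:

- for each $s$, the block $b_s=(1,s)$;
- for each monomial $M=s_1\cdots s_l\ne1$ in a main block, the chain $c_M=(1,s_1,s_1s_2,\dots,M)$.

An assignment satisfying the main blocks gives a solution of the system. Conversely, a solution can be written using infinitesimal numerators and denominators, and then all blocks are satisfied.

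*Step 3: the lexicographic probability.* Both $X$ and $Y$ range over triples $(b,\sigma,M)$, where $b$ is a block, $\sigma\in\{+1,-1\}$ and $M\in b$. Using new symbols $\alpha_{b,\sigma}$ and $\beta_{b,\sigma}$, give the cell $\big((b,\sigma,M),(b',\sigma',M')\big)$ the formal *weight*

$$\alpha_{b,\sigma}M^{\sigma}\cdot\beta_{b',\sigma'}(M')^{\sigma'}.$$

Cells of equal weight form a *class*. Within a class $b,\sigma,b',\sigma'$ are fixed, and each of $M,M'$ determines the other. Put a lexicographic probability on each class:

- if $\sigma=\sigma'$, use a single uniform layer;
- if $\sigma=+1$ and $\sigma'=-1$, label the cells by $M$ and use the layers of $b$, conditioned on the labels that occur;
- if $\sigma=-1$ and $\sigma'=+1$, do the same with $M'$ and $b'$.

Order the classes lexicographically by the exponent vectors of their weights, and concatenate their lists of layers. Blocks have bounded size, and their number is linear in the size of the system. This proves the claims about entries and running time.

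For fixed $y$, distinct cells lie in distinct classes, and their order does not depend on $y$. Hence the sign of $f(X)\mathbb I_y$ does not depend on $y$. Summing over $y\in B$ shows that $Y$ is lex-irrelevant to $X$. The reverse direction is the same.

*Step 4: a factorization gives a solution.* Let $p(x)q(y)$ be a representation in $G$. Its restriction to a class represents the layers of that class. In particular, it is constant on classes with $\sigma=\sigma'$:

$$p(b,\sigma,M)\,q(b',\sigma,M')=p(b,\sigma,N)\,q(b',\sigma,N')\quad\text{whenever }MM'=NN'.\tag{9}$$

Define $\lambda_\sigma(s)=q(b_s,\sigma,s)/q(b_s,\sigma,1)$, and extend $\lambda_\sigma$ multiplicatively to monomials.

Let $M\neq1$ belong to a main block $b$. Apply (9) along the chain $c_M$, pairing it with the blocks $b_s$. Then apply (9) to the pairs $(c_M,b)$ and $(b,b)$. This gives, successively,

$$\lambda_\sigma(M)=\frac{p(c_M,\sigma,M)}{p(c_M,\sigma,1)}=\frac{q(b,\sigma,M)}{q(b,\sigma,1)}=\frac{p(b,\sigma,M)}{p(b,\sigma,1)}.$$

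The cells $\big((b,+1,M),(b,-1,M)\big)$, for $M\in b$, form a class that carries the layers of $b$. Their values are proportional to $\lambda_{+1}(M)\lambda_{-1}(M)$. So the assignment $s\mapsto\lambda_{+1}(s)\lambda_{-1}(s)$ satisfies every main block.

*Step 5: a solution gives a factorization.* Take an assignment satisfying all blocks, and let $\widehat M$ be the value of $M$. Start with

$$p(b,+1,M)=q(b,+1,M)=\widehat M,\qquad p(b,-1,M)=q(b,-1,M)=1.$$

The product $pq$ represents the layers of each class separately. After dependent layers are deleted, Lemma 1 expands it on each class with coefficients in $G$. Choose $\rho\in F_+$ such that $\rho t/t'$ is infinitesimal for all these coefficients $t,t'$.

Choose also an integer-valued linear function $\ell$ of exponent vectors that increases strictly along the finite list of classes. Multiply $p(b,\sigma,M)$ by $\rho^{\ell(\alpha_{b,\sigma}M^\sigma)}$, and $q(b,\sigma,M)$ by $\rho^{\ell(\beta_{b,\sigma}M^\sigma)}$. The class of weight $w$ is thereby multiplied by $\rho^{\ell(w)}$.

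Every coefficient in a later class is now infinitesimal relative to every coefficient in an earlier one. By Lemma 1, the product represents the concatenated list. It remains only to normalize $p$ and $q$. □

We can now show that the number two in Theorem 1 is optimal.

**Example 2.** Apply Theorem 5 to the equation

$$z^2+w^2+1=2z.$$

This says $(z-1)^2+w^2=0$, so it has no positive solution in any ordered field. It does have the solution $w=\epsilon$, $z=1+i\epsilon$ in $\widetilde F_+$, for $F=\mathbb R(\epsilon)$. By Theorems 1 and 4, the resulting lexicographic probability has a complete, repeatable 1-extension and no complete 2-extension. □

### 4.2. Factorization over arbitrary ordered fields

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Hansen [16] proved $\exists\mathbb R$-completeness for the verification of perfect equilibria, where suitable beliefs must be found. Here the entire preference is given, by tables of its layers.

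**Theorem 6.** *Deciding whether a lexicographic probability with rational entries factorizes over some ordered field is $\exists\mathbb R$-complete. Hardness holds for two lex-independent variables.*

**Proof.** *Hardness:* Real solvability of integer polynomial equations is $\exists\mathbb R$-complete. Write each unknown as a difference of positive unknowns, move negative terms to the other side, add one to both sides, and name intermediate results. Starting from quadratic equations, as we may, this yields a system of polynomial size with no infinitesimality constraints. By transfer, it has a positive real solution exactly when it has a positive solution in some ordered field $F\ne\mathbb R$. Apply Theorem 5.

*Membership:* Delete dependent layers. Let $\Psi(\eta)$ state that there are $t_k>0$, adding to one and with $t_{k+1}<\eta t_k$, such that $\sum_kt_k\mathbb P_k$ is the product of its marginals. This is an existential formula of polynomial size.

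By Lemma 1 and transfer, factorization implies $\Psi(\eta)$ for every real $\eta>0$. Conversely, that statement implies $\Psi(\epsilon)$ in the real closure of $\mathbb R(\epsilon)$, and hence factorization over that field.

Quantifier elimination [2, Chapter 14] describes the set $\{\eta:\Psi(\eta)\}$ by integer polynomials whose coefficients have bit length at most exponential in a polynomial of the input length. By Cauchy's bound, their positive roots exceed $\eta_0=2^{-2^N}$ for a suitable polynomially bounded $N$. As $\Psi$ is monotone, it holds for all $\eta>0$ exactly when it holds at $\eta_0$. This number is defined by $N$ squarings. □

The last device is standard; see [5].

### 4.3. Factorization over Hammond's field

The preceding proof shows that the real closure of $\mathbb R(\epsilon)$ suffices for all factorizations. The field $\mathbb R(\epsilon)$ itself represents every lexicographic probability, but it does not suffice for products.

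**Example 3.** Apply Theorem 5 to $z^3+w^3=1$ with $z$ infinitesimal. There is a positive solution in the real closure of $\mathbb R(\epsilon)$. A solution in $\mathbb R(\epsilon)$ would be a nonconstant rational parametrization of a curve of genus one, which is impossible. So there is a lexicographic probability with rational entries that factorizes over an ordered field but not over $\mathbb R(\epsilon)$. □

The smaller field is in fact the harder one to work with.

**Theorem 7.** *No algorithm decides whether a lexicographic probability on two variables, with entries in $\mathbb Q(\pi)$, factorizes over $\mathbb R(\epsilon)$.*

The proof uses the elliptic curve construction of Denef [9]. That construction needs a name for the generator $\epsilon$, which a preference cannot supply. We get around this with four translates of Denef's equation. Moret-Bailly [23] varies the same equation for a related purpose.

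**Proof.** Write $a\approx b$ when $a/b-1$ is infinitesimal. A system expresses this as $a(1+\eta)=b(1+\eta')$, with $\eta,\eta'$ positive infinitesimals. It expresses that $a$ is infinite as $a\eta=1$.

Let $C(s)=s^3+s+1$. The elliptic curve $\mathcal E:w^2=C(s)$ has nonintegral $j$-invariant $6912/31$, so its only endomorphisms are multiplications by integers. Multiplication by $m\neq0$ has the form

$$(s,w)\mapsto(\xi_m(s),\,w\,\zeta_m(s)),\qquad \xi_m,\zeta_m\in\mathbb Q(s),$$

where $\xi_m(s)/s\to m^{-2}$ and $\zeta_m(s)\to m^{-3}$ as $s\to\infty$. Consider the surface

$$C(s)\,y^2=C(x).\tag{10}$$

We need two facts about it.

(a) *If $x,y\in\mathbb C(s)$ satisfy (10) and $x$ has a pole at infinity, then $(x,y)=(\xi_m,\zeta_m)$ for some $m\ne0$.* Indeed, $(s,w)\mapsto(x,wy)$ is then a nonconstant map from $\mathcal E$ to itself that fixes the origin.

(b) *Every complex rational curve on (10) is defined over $\overline{\mathbb Q}$.* The surface is birational to $(\mathcal E\times\mathcal E)/\{\pm1\}$, and hence to a K3 surface, so it is not uniruled [17]. The coefficients of a parametrization of the curve generate the coordinate ring of a variety $W$ over $\overline{\mathbb Q}$. They define a rational map from $W\times\mathbb P^1$ to the surface, nonconstant on general fibres. This map cannot be dominant. Its image is therefore dense in an irreducible curve over $\overline{\mathbb Q}$, which must be the given curve.

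For an unknown $c$, impose the following constraints on new unknowns $t,x_k,y_k$, for $k=0,1,2,3$:

$$t\text{ and }x_k\text{ are infinite},\qquad C(t+k\pi)\,y_k^2=C(x_k),\qquad c^3y_k\approx1.\tag{11}$$

If $c$ is a positive integer $m$, they have the positive solution $t=1/\epsilon$, $x_k=\xi_m(t+k\pi)$, $y_k=\zeta_m(t+k\pi)$.

We claim that, conversely, every positive solution in $\mathbb R(\epsilon)$ has $c\approx m$ for a positive integer $m$. Let $L_k=\mathbb C(t,x_k,y_k)$, and let $d_k$ be its degree over $\mathbb C(t)$. If some $d_k=1$, the claim follows from (a). Suppose then that all $d_k\ge2$.

Let $d$ be the degree of $t$ as a rational function of $\epsilon$. The Riemann–Hurwitz formula gives

$$\sum_{a\in\mathbb C\cup\{\infty\}}\big(d-|t^{-1}(a)|\big)=2d-2.\tag{12}$$

Each $L_k$ has genus zero by Lüroth's theorem. If $n_k(a)$ counts its places above $t=a$, then $\sum_a(d_k-n_k(a))=2d_k-2$. The term at infinity is at most $d_k-1$, so the finite branch points contribute at least $d_k-1\ge d_k/2$.

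By (b), applied to the curve $(t+k\pi,x_k,y_k)$, these branch points lie in $\overline{\mathbb Q}-k\pi$. Since $|t^{-1}(a)|\le(d/d_k)\,n_k(a)$, the set $\overline{\mathbb Q}-k\pi$ contributes at least $d/2$ to (12). The four sets are disjoint because $\pi$ is transcendental. Together they contribute at least $2d$, a contradiction. This proves the claim.

Finally, take a Diophantine equation $D_1(c_1,\dots,c_r)=D_2(c_1,\dots,c_r)$, where both sides are nonzero polynomials with nonnegative integer coefficients. Impose (11) on each $c_j$, and require $D_1\approx D_2$. The resulting system has a positive solution in $\mathbb R(\epsilon)$ exactly when the equation has a solution in positive integers. That problem is undecidable [21], and Theorem 5 completes the reduction. □

## 5. Conclusion

For lexicographic probabilities on finite product spaces without null states, each of the following conditions is strictly stronger than the previous one:

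1. lex-independence;
2. existence of a complete extension with one calibrator;
3. existence of a complete extension with two calibrators;
4. factorization over $\mathbb R(\epsilon)$.

The third condition is exactly the nonstandard factorization of Blume, Brandenburger and Dekel, and further calibrators add nothing. Two calibrators also yield strong independence and kr-independence in their respective formalisms. Within a fixed extension they restore Contraction and Intersection. Deciding the third condition is $\exists\mathbb R$-complete for rational inputs, while the fourth is undecidable for inputs in $\mathbb Q(\pi)$.

Two questions remain open. We have characterized the second condition only when the extension is repeatable. And we do not know whether Theorem 7 holds for rational inputs, as its proof needs one transcendental constant.
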